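\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Bits}{\mathrm{Bits}}
\DeclareMathOperator{\chk}{chk}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\qry}{qry}
\DeclareMathOperator{\snap}{snap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\title{The Communication Complexity of Federated Bilevel Learning}
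\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In federated bilevel optimization (FBO), each hypergradient requires the clients to solve a lower-level problem and a linear system together. Single-loop updates, local steps and compression all try to avoid paying for these solves at every upper-level step. We prove that in high dimension no method can avoid it in the worst case. For two clients, dimension $d$, lower-level condition number $\kappa$ and initial gap $\Delta$, finding a point with squared hypergradient norm at most $\epsilon$ takes $d\kappa^{7/2}\Delta/\epsilon$ bits, up to a factor $\kappa^{o(1)}\log(\kappa/\epsilon)$. If the lower level is quadratic, it takes $d\kappa^{5/2}\Delta/\epsilon$ bits, up to one logarithm. The lower bounds hold for all randomized interactive protocols, with arbitrary messages and unlimited local computation. The main step shows that repeated solves with one fixed distributed matrix cost $\Omega(d\sqrt\kappa)$ bits each. It rests on a moment inequality for the minors of a random orthogonal matrix.
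\end{abstract}

\section{Introduction}
Meta-learning, hyperparameter tuning and representation learning all optimize one set of variables through the solution of a second problem. When the data stay with $n$ clients, these tasks take the form
\begin{equation}\label{eq:fbo}
\min_{x\in\R^d}\ \Phi(x)=\frac1n\sum_{i=1}^nf_i\big(x,y^*(x)\big),\qquad
y^*(x)=\argmin_{y\in\R^d}\ \frac1n\sum_{i=1}^ng_i(x,y),
\end{equation}
where only client $i$ knows $f_i$ and $g_i$, and $g_i$ is strongly convex in $y$. The hypergradient $\nabla\Phi$ involves the inverse of the averaged lower-level Hessian, so it cannot be obtained by averaging local hypergradients. Early methods~\cite{fednest,fedmbo,aggitd} estimate it in sub-loops of communication rounds. Yang, Xiao and Ji~\cite{simfbo} removed the sub-loops. Their method SimFBO updates all variables at once and, under full participation, needs $O(\epsilon^{-1})$ rounds when the condition number $\kappa$ is treated as a constant. How little communication is actually needed has remained unknown, for three reasons.
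\begin{itemize}
\item A solve from scratch takes about $\sqrt\kappa$ rounds, but successive solves involve nearly the same matrix. It was not known whether their cost can be amortized.
\item Lower bounds for bilevel problems~\cite{cjz,gwy} count oracle calls. They do not constrain clients that know their own functions entirely. Even in the oracle model, the bounds of~\cite{cjz} leave a gap between $\kappa^{5/2}$ and $\kappa^{7/2}$.
\item The bounds of~\cite{tl,ak}, which do cover arbitrary protocols, are of order $d\log(1/\epsilon)$ per client. This is the cost of sending one vector.
\end{itemize}

\subsection{Our Contributions}
{\bf Nearly matching bounds for all protocols.} For two clients and large $d$, we show that problem~\eqref{eq:fbo} needs $d\kappa^{7/2-o(1)}\Delta/\epsilon$ bits, and that $O(d\kappa^{7/2}\Delta\epsilon^{-1}\log(\kappa/\epsilon))$ bits suffice. Thus the length of a vector, the length of an accelerated sub-loop and the number of upper-level steps multiply. Table~\ref{tab} compares this with earlier results.

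\smallskip\noindent
{\bf The sub-loop cannot be amortized.} For a quadratic lower level the Hessian never changes, and $O(\kappa^2\Delta/\epsilon)$ upper-level steps suffice. We show that $\Omega(d\sqrt\kappa)$ bits per step are still necessary.

\smallskip\noindent
{\bf Techniques.} We prove a strong direct product theorem for finding vectors that are almost fixed by a product of two privately held orthogonal matrices. We then construct bilevel problems in which every step toward a stationary point forces the clients to find new vectors of this kind.

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Reference & Lower bound covers & Unit & Lower bound & Upper bound\\
\midrule
SimFBO~\cite{simfbo}, fixed $\kappa$ & -- & rounds & -- & $O(1/\epsilon)$\\
Chen, Ji, Zhang~\cite{cjz} & deterministic oracle methods & calls & $\kappa^{5/2}/\epsilon$ & $\tilde O(\kappa^{7/2}/\epsilon)$\\
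Single level~\cite{tl,ak} & all protocols & bits & $d\log(1/\epsilon)$ & --\\
Theorem~\ref{th:general} & all protocols & bits & $d\kappa^{7/2-o(1)}/\epsilon$ & $\tilde O(d\kappa^{7/2}/\epsilon)$\\
Theorem~\ref{th:quad}, quadratic $g_i$ & all protocols & bits & $d\kappa^{5/2}/\epsilon$ & $\tilde O(d\kappa^{5/2}/\epsilon)$\\
\bottomrule
\end{tabular}
\caption{Cost of reaching $\|\nabla\Phi\|^2\le\epsilon$ with $\Delta=1$. The bit bounds are for two clients. SimFBO is analyzed under additional smoothness and heterogeneity assumptions.}\label{tab}
\end{table}

\section{A Hard Family of Federated Bilevel Problems}
\subsection{Preliminary: The Communication Model}
Two clients, Alice and Bob, exchange bits with a server that has no input and announces the output. All parties may use shared and private randomness and arbitrary measurable local computation. The cost is the worst-case total number of bits. In lower bounds we let everyone see all messages. Once the coins are fixed, the inputs that lead to a given transcript form a product set, called a rectangle.

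The letters $c,C$ denote positive absolute constants. The construction uses a small absolute constant $\eta$, fixed in the proof of Lemma~\ref{lm:online}, and $\sigma=10^{-9}\eta$. Given $\kappa\ge C$, an integer $T\ge2$ and $d\ge(\kappa T)^C$, put
\begin{gather*}
h=\sqrt{20/\kappa},\qquad \lambda=2\cosh h-2,\qquad \delta=\frac1{100T},\qquad M=\lceil T/h^2\rceil,\qquad q=\lceil2M/\delta^2\rceil,\\
m=\lfloor d/(3M)\rfloor,\qquad m_0=qM,\qquad \bar d=M(m-m_0)\ge d/4,\qquad N=qd^7 .
\end{gather*}
The instance hides labels $j_1,\dots,j_T\in[N]$. Label $j_{t-1}$ selects a right-hand side for the lower-level system, and the solution is the address at which Alice stores $j_t$. Every stationary point will reveal $j_T$.

\subsection{The Lower Level}
Write $\R^m=\R^{m-m_0}\oplus\R^{m_0}$. Let $P$ be the projection onto the first summand and $E$ the inclusion of the second. Taking $M$ copies gives $\R^{Mm}=\R^{\bar d}\oplus\R^{Mm_0}$, with projection $\bar P$ onto $\R^{\bar d}$. Draw independent Haar matrices $U,V\in\mathrm O(m)$, $O\in\mathrm O(\bar d)$ and $O'\in\mathrm O(Mm)$. Alice and Bob receive, respectively,
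\[
\bU=O'(I_M\otimes U)(O\oplus I)^\top,\qquad \bV=(O\oplus I)(I_M\otimes V)O'^\top .
\]
Index the basis of $\R^{m_0}$ as $e_{i,a}$ with $i\in[q]$ and $a\in[M]$. Define an isometry $I_0:\R^q\to\R^{Mm_0}$ by $I_0e_i=M^{-1/2}(e_{i,1},\dots,e_{i,M})$.

The lower variable is $y=(\xi,z_0,z,z')$, where $\xi$ has the dimension of $x$, $z_0\in\R^{Mm_0}$, $z\in\R^{\bar d}$ and $z'\in\R^{Mm}$. Let $x_u$ and $u$ be the first $q$ coordinates of $x$ and $\xi$. With $\lambda'=2h(1-e^{-h})+2\lambda\le4\lambda$, set
\begin{gather}
Q_1=\|z'-\bU(z,\sqrt h\,z_0)\|^2,\qquad Q_2=\|z-\bar P\bV z'\|^2,\nonumber\\
g_i^0(x,y)=\frac1{10}\Big[Q_i+\frac\lambda2\|y\|^2-\frac\kappa{50}\big(\lambda\langle x,\xi\rangle+\lambda'\langle I_0x_u,z_0\rangle\big)\Big].\label{eq:g0}
\end{gather}
Each $g^0_i$ is $(2/\kappa)$-strongly convex in $y$, and its Hessian has norm at most $0.7$. The minimizer of the average satisfies
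\begin{equation}\label{eq:ystar}
\xi=\kappa x/50,\qquad z=Ku,
\end{equation}
for a linear map $K$ with $\|K\|\le\lambda'/\lambda\le4$. Put
\[
W=VU,\qquad Y=2\sqrt h\sum_{j\ge1}e^{-2hj}W^jE,\qquad y_i=M^{-1/2}(PYe_{i,1},\dots,PYe_{i,M})\in\R^{\bar d}.
\]
Lemma~\ref{lm:chain} shows that with high probability $\|y_i\|\approx1$ and $Ke_i\approx Oy_i$.

We also fix a computable approximation $\tilde y_i$ of $y_i$. Truncate the series after $\lceil h^{-1}\log(1/h)\rceil$ terms, round each matrix--vector product to accuracy $h^4$, and project the result onto the ball of radius $2$. Parties holding $U$ and $V$ compute $\tilde y_i$ deterministically with $O(\bar dh^{-1}\log^2(1/h))$ bits. If $\|y_i\|\le2$, then $\|\tilde y_i-y_i\|\le\sigma/2$.

\subsection{Hidden Labels}
Fix $j_0\in[N]$ and a map $i:[N]\to[q]$ with fibers of equal size. Let $\cZ$ be a maximal $\sigma$-separated subset of the ball of radius $2$ in $\R^{\bar d}$, so that $|\cZ|\le(5/\sigma)^{\bar d}$. Draw $j_1,\dots,j_T$ independently and uniformly from $[N]$. The \emph{address} $a_t$ is the point of $\cZ$ nearest to $O\tilde y_{i(j_{t-1})}$.

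For each $t\in[T]$, draw three lists with independent uniform entries. The lists $\cA_t$ and $\cB_t$ have $d^3$ entries from $[N]$. The list $\cL_t$ has $\lceil|\cZ|/50^{\bar d}\rceil$ entries from $\cZ\times[N]$. To \emph{plant} a value in a list is to write it over a uniformly random position. We plant $j_t$ in $\cA_t$ and in $\cB_t$, and $(a_t,j_t)$ in $\cL_t$. Alice receives all $\cA_t$ and $\cL_t$, and Bob receives all $\cB_t$.

An entry $(a,j)$ of $\cL_t$ is \emph{isolated} if no other entry has its address within $24\sigma$ of $a$. The input is \emph{regular} if, for all $t$, we have $\cA_t\cap\cB_t=\{j_t\}$, the planted entry of $\cL_t$ is isolated, and $\|a_t-Ke_{i(j_{t-1})}\|\le2\sigma$.

\subsection{The Landscape}\label{sec:land}
Choose unit vectors $c_1,\dots,c_N$ in dimension $O(\log N)$ with mutual distances at least $1$. Fix the following smooth functions. Their first three derivatives are bounded independently of the dimension and of the parameter $R\ge2$.
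\begin{itemize}
\item $\beta$ is radial, equals $1$ for $\|v\|\le1$ and $0$ for $\|v\|\ge2$, and has negative radial derivative in between.
\item $\varrho\ge0$ is radial and $1$-Lipschitz, and $\varrho(v)=\|v\|$ for $\|v\|\ge\sigma$.
\item $\psi$ and $\psi_R$ vanish on $(-\infty,0]$ and have derivatives in $[0,1]$. We have $\psi'=1$ on $[1,\infty)$. The function $\psi_R$ equals $\psi$ up to $3R$ and is constant after $3R+1$.
\item $\vartheta$ equals $\pi/2$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.
\end{itemize}
Treating $\cA_t$ and $\cB_t$ as sets, define
\begin{align*}
\chk_t(p)&=\sum_{j\in\cA_t}\beta\Big(\frac{p-c_j}\sigma\Big)+\sum_{j\in\cB_t}\beta\Big(\frac{p-c_j}\sigma\Big),&
\dec_t(z)&=\sum_{(a,j)\in\cL_t\text{ isolated}}\beta\Big(\frac{z-a}{6\sigma}\Big)c_j,\\
\qry(p)&=\sum_{j\in[N]}\beta\Big(\frac{p-c_j}{2\sigma}\Big)e_{i(j)},&
\snap(p)&=\sum_{j\in[N]}\beta\Big(\frac{p-c_j}{2\sigma}\Big)c_j .
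\end{align*}
The terms of each sum have disjoint supports. Hence there is an absolute constant $\Lambda\ge2$ such that $\chk_t$, $\qry$, $\snap$ and $u\mapsto\dec_t(Ku)$ are $(\Lambda/2)$-Lipschitz.

\smallskip\noindent
{\bf Slots.} The $T$ steps are the leaves of a tree with levels $J,\dots,0$ below the root. The root has $T'$ children and every other internal node has $b$ children, so $T=T'b^J$. The quadratic case uses only $J=0$ and $b=1$, which the reader may keep in mind at first.

Level $J$ has $T'$ \emph{slots}, and each lower level has $b$. Slot $k$ of level $l$ consists of a vector $p_{l,k}$, meant to hold a codeword, and a real flag $r_{l,k}$. A node $\nu=(k_J,\dots,k_l)$ of level $l(\nu)=l$ uses slot $k_l$ of that level, which we write as $(p_\nu,r_\nu)$. Number the leaves from left to right, and let $t(\nu)$ be the number of the last leaf under $\nu$. With $\theta_{l,k}=\vartheta(r_{l,k}/R)$, put
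\[
\omega_{l,k}=\sin\theta_{l,k}\prod_{k'<k}\cos\theta_{l,k'},\qquad
\omega_{l,\mathrm{done}}=\prod_k\cos\theta_{l,k},\qquad
\alpha_\nu=\prod_{l'\ge l(\nu)}\omega_{l',k_{l'}}^2,\qquad\alpha_{\rm root}=1 .
\]
The unit vector $\omega_l$ is a smooth selector of the first slot whose flag has not been raised.

\smallskip\noindent
{\bf Hints.} For the leaf $\nu$ with number $t$, let $\nu^-$ be the highest node with $t(\nu^-)=t-1$. For $t=1$, read $p_{\nu^-}=c_{j_0}$. Define
\[
H_\nu=\Lambda^2\big[\varrho(u-\qry(p_{\nu^-}))-\varrho(u)\big]+\Lambda\big[\varrho(p_\nu-\dec_t(z))-\varrho(p_\nu)\big].
\]
For a node $\nu$ of level $l\ge1$, define
\[
H_\nu=\Lambda\,\omega_{l-1,\mathrm{done}}^2\big[\varrho(p_\nu-\snap(p_{l-1,b}))-\varrho(p_\nu)\big].
\]
In both cases $|H_\nu|\le2\Lambda^2$. Let $\Gamma_l=(C_1b)^l$ and $R=C_2b$, where $C_1$ and then $C_2$ are large absolute constants. The landscape is
\begin{align}
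F(u,p,r,z)={}&\Lambda^2\varrho(u)+\sum_{l,k}\Gamma_l\Big[2\psi(r_{l,k})-\frac{r_{l,k}}2+\Lambda\varrho(p_{l,k})\Big]\nonumber\\
&+\sum_{\nu\ne\rm root}\Gamma_{l(\nu)}\Big[\alpha_\nu H_\nu-\alpha_{{\rm parent}(\nu)}\,\psi_R(r_\nu)\chk_{t(\nu)}(p_\nu)\Big].\label{eq:F}
\end{align}
Bob owns the terms that come from the sums over $\cB_t$, and Alice owns the rest.

\section{Main Result}
\subsection{Assumptions and Definitions}
We use the conditions that are standard since~\cite{gw}, with all Lipschitz constants set to one.
\begin{assumption}\label{as:1}
Each $g_i$ is twice differentiable and $(1/\kappa)$-strongly convex in $y$.
\end{assumption}
\begin{assumption}\label{as:2}
The maps $f_i$, $\nabla f_i$, $\nabla g_i$ and $\nabla^2g_i$ are $1$-Lipschitz in $(x,y)$.
\end{assumption}
\begin{assumption}\label{as:3}
We have $\Phi(0)-\inf\Phi\le\Delta$ and $\|\nabla_yg_i(0,0)\|\le1$.
\end{assumption}
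\begin{definition}
$\Bits(d,\kappa,\Delta,\epsilon)$ is the least cost of a two-client protocol that, on every instance satisfying Assumptions~\ref{as:1}--\ref{as:3}, outputs $\hat x$ with $\|\nabla\Phi(\hat x)\|^2\le\epsilon$ with probability at least $3/4$. The quantity $\Bits_{\rm quad}$ is defined in the same way for instances with quadratic $g_1$ and $g_2$.
\end{definition}
By Markov's inequality, our lower bounds also apply to the criterion $\E\|\nabla\Phi(\hat x)\|^2\le\epsilon/4$. They cover stochastic methods, since a client who knows its functions can simulate its samples.

\subsection{Complexity Analysis}
The columns of $Y$ are close to vectors that $W$ barely moves. Our first proposition says that finding many such vectors is expensive, even with exponentially small success probability.

\begin{proposition}[Almost fixed subspaces]\label{pr:slow}
There is an absolute constant $c_*>0$ with the following property. Let $0<\theta\le c_*$, $k\ge1/\theta$ and $m\ge k/\theta^3$. Alice and Bob hold independent Haar matrices $U,V\in\mathrm O(m)$. Suppose a protocol always either reports failure or outputs $X\in\R^{m\times k}$ with $X^\top X=I$ and $\|(VU-I)X\|\le\theta$. If its cost is at most $c_*mk/\theta$, then it outputs a matrix with probability at most $e^{-3k}$.
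\end{proposition}

The lists depend on both clients' matrices, and a protocol might learn a label without computing its address. The next proposition shows that neither fact helps.

\begin{proposition}[Cost of the last label]\label{pr:label}
A protocol that outputs $j_T$ with probability at least $1/2$ on the random input of Section~2 has cost at least $cTd\sqrt\kappa$.
\end{proposition}

It remains to connect labels with stationarity.

\begin{proposition}[Stationary points]\label{pr:land}
Let the input be regular, and put $\bar F(u,p,r)=F(u,p,r,Ku)$. Suppose that at some point $\|\nabla_u\bar F\|\le1/8$, and that for every $l$ the gradient with respect to each slot of level $l$ has norm at most $\Gamma_l/8$. Then $\|p_{J,T'}-c_{j_T}\|\le2\sigma$.
\end{proposition}

Scaling $F$ into a bilevel problem, with $T$ as large as the assumptions allow, gives our theorems.

\begin{theorem}\label{th:general}
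Let $\kappa\ge C$, $0<\epsilon\le\Delta\le1$ and $d\ge(\kappa/\epsilon)^C$. Then
\[
e^{-C\sqrt{\log\kappa}}\;\frac{d\kappa^{7/2}\Delta}\epsilon\ \le\ \Bits(d,\kappa,\Delta,\epsilon)\ \le\ C\,\frac{d\kappa^{7/2}\Delta}\epsilon\,\log\frac\kappa\epsilon .
\]
\end{theorem}

The upper bound is attained by hypergradient descent with quantized accelerated sub-loops. The lower bound holds for every even number of clients, because Alice and Bob can each simulate half of them. It also limits the number of rounds. Suppose that in each round the server broadcasts $\tilde O(d)$ bits and needs only an $\tilde O(d)$-bit summary from each half, such as a partial sum. Then $\tilde\Omega(\kappa^{7/2-o(1)}\Delta/\epsilon)$ rounds are necessary, however many local steps are taken.

\begin{theorem}\label{th:quad}
Under the conditions of Theorem~\ref{th:general},
\[
c\,\frac{d\kappa^{5/2}\Delta}\epsilon\ \le\ \Bits_{\rm quad}(d,\kappa,\Delta,\epsilon)\ \le\ C\,\frac{d\kappa^{5/2}\Delta}\epsilon\,\log\frac\kappa\epsilon .
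\]
\end{theorem}

Some polynomial lower bound on $d$ is necessary here. With quadratic $g_i$, the clients can send their Hessians once and finish with $\tilde O(d^2+d\kappa^2\Delta/\epsilon)$ bits. We have not optimized the exponent in the condition on $d$.

\section{Related Work}
{\bf Bilevel optimization.} Ghadimi and Wang~\cite{gw} gave the basic smoothness estimates for $\Phi$. Chen, Ji and Zhang~\cite{cjz} proved an $\Omega(\kappa^{5/2}/\epsilon)$ oracle lower bound by nesting a convex chain in a nonconvex one, and showed that it is nearly tight for quadratic lower levels. Gu, Wu and Yang~\cite{gwy} treat stochastic first-order oracles. The federated methods of~\cite{fednest,fedmbo,aggitd,fedbio,simfbo} provide upper bounds.

\smallskip\noindent
{\bf Communication lower bounds.} Tsitsiklis and Luo~\cite{tl} began the study of bit complexity in optimization. Arjevani and Shamir~\cite{as} proved round lower bounds for structurally restricted methods, using a chain whose links alternate between two machines, and asked for bounds without such restrictions. Our lower level is a dense version of that chain. Alistarh and Korhonen~\cite{ak} proved unrestricted bounds and left the dependence on $\kappa$ open. Regression and linear programming are studied in~\cite{vww,ghadiri}. Dagan, Kur and Shamir~\cite{dks} proved a one-way lower bound for finding an approximate null vector, which is the closest earlier problem to that of Proposition~\ref{pr:slow}.

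\smallskip\noindent
{\bf Origins of the techniques.} Klartag and Regev~\cite{kr} used hypercontractivity to control rectangles of continuous inputs. Ellis, Kindler, Lifshitz and Minzer~\cite{eklm} transferred it from Gaussian to Haar matrices by a coupling. Lemma~\ref{lm:minors} gains a factor of about $k^{k/2}$ over the generic degree-$k$ inequality, which is essential here. Direct product theorems by the polynomial method appear in~\cite{aar,ksw}, and~\cite{aar} applies one against advice. Our label sequence is a form of pointer chasing~\cite{nw}, checked by set intersection~\cite{bfs}. The gated landscape draws on the chains of~\cite{carmon,arjevani} and on communication bounds for local search~\cite{bdn}. The solver in Lemma~\ref{lm:agd} is a variant of known compressed methods~\cite{qsgd,adiana}.

\section{Conclusion}
We determined the two-client communication complexity of nonconvex federated bilevel learning in high dimension, up to a factor $\kappa^{o(1)}\log(\kappa/\epsilon)$. Removing the sub-loops can simplify a method, but their worst-case cost remains. We have not determined the sharp dependence on the number of clients. Our lower bounds are also not claimed for the smaller class in~\cite{simfbo}, which adds one order of smoothness and a uniform heterogeneity bound.

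\newpage
\appendix
\noindent{\LARGE\bf Supplementary material}

\section{Notations}
Norms of matrices and of higher derivatives are operator norms unless marked $\|\cdot\|_F$. The $L^p$ norm of a random variable is $\|\cdot\|_p$. The matrix of $k\times k$ minors of $A$ is $\wedge^kA$. It is multiplicative in $A$, and $\det(I-\zeta A)=\sum_k(-\zeta)^k\tr\wedge^kA$. We use the following standard facts.
\begin{itemize}
\item[(F1)] If $G$ is a standard Gaussian vector and $\phi$ is $L$-Lipschitz, then $\|\phi(G)-\E\phi(G)\|_p\le2L\sqrt p$ for $p\ge1$~\cite{pisier}.
\item[(F2)] For Haar $W\in\mathrm O(m)$, $\E(\tr W^j)^2\le j+1$ when $1\le j\le m/4$~\cite{de}.
\item[(F3)] For Haar $W\in\mathrm O(m)$, $|\zeta|<1$ and $0<\rho<1$, we have $\E|\det(I-\zeta W)|\le(1-|\zeta|)^{-1}$ and $\E\det(I-\rho W)^{-1}=(1-\rho^2)^{-1}$.
\end{itemize}
The first part of (F3) holds because each $\wedge^k$ is irreducible, so that $\E(\tr\wedge^kW)^2=1$. The second is Molien's formula, since the invariant polynomials are generated by $\|x\|^2$.

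\section{Proofs of Preliminary Lemmas}
\begin{lemma}[Moments of minors]\label{lm:minors}
Let $1\le k\le\min\{p,m\}$ and $\phi(A)=\langle Z,\wedge^kA\rangle$, where $\|Z\|_F=1$. For Haar $U\in\mathrm O(m)$,
\[
\|\phi(U)\|_p\le(400p/m)^{k/2}.
\]
Consequently, $\|\E[1_S\wedge^kU]\|_F\le\PP(S)^{1-1/p}(400p/m)^{k/2}$ for every event $S$.
\end{lemma}
\begin{proof}
First let $G$ be a standard Gaussian matrix with rows $G_i$. Let $\iota(v)$ be the adjoint of the map $w\mapsto v\wedge w$ on the exterior algebra. Then $\|\iota(v)\|\le\|v\|$, and $\sum_a\|\iota(e_a)w\|^2=j\|w\|^2$ for $w\in\wedge^j\R^m$. Viewing the rows of $Z$ as elements of $\wedge^k\R^m$, we have
\[
\phi(G)=\sum_{i_1<\dots<i_k}\iota(G_{i_k})\cdots\iota(G_{i_1})Z_{i_1\dots i_k}.
\]
Color $[m]$ uniformly at random with $k$ colors, and let $\phi_{\rm col}$ keep the terms whose indices have distinct colors. Then $\phi$ is $k^k/k!\le e^k$ times the average of $\phi_{\rm col}$.

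Fix a coloring. Order each surviving tuple by color, absorbing signs into the coefficients, and call the resulting array $Z^{(0)}$. Define
\[
Z^{(j)}_{i_{j+1}\dots i_k}=\sum_{i_j\text{ of color }j}\iota(G_{i_j})Z^{(j-1)}_{i_j\dots i_k},
\]
so that $Z^{(k)}=\phi_{\rm col}(G)$. Condition on the rows with colors below $j$. Then $\E\|Z^{(j)}\|_F^2\le k\|Z^{(j-1)}\|_F^2$. By Cauchy--Schwarz and $\|\iota(v)\|\le\|v\|$, the array $Z^{(j)}$ is a $\|Z^{(j-1)}\|_F$-Lipschitz function of the rows of color $j$. By (F1), the conditional $L^p$ norm of $\|Z^{(j)}\|_F$ is at most $3\sqrt p\,\|Z^{(j-1)}\|_F$. Iterating gives $\|\phi(G)\|_p\le(3e\sqrt p)^k$.

By Gram--Schmidt, $G$ has the law of $U\Pi A\Pi^\top$ with independent factors. Here $\Pi$ is a uniform permutation matrix, and $A$ is upper triangular with independent entries, centered off the diagonal, whose diagonal entries have the chi distributions $\chi_m,\dots,\chi_1$. Independence gives $\E\wedge^kA=\wedge^k\E A$, which is diagonal. Averaging over $\Pi$ gives $\E[\wedge^kG\mid U]=a\wedge^kU$, where $a$ is the mean of $\prod_{i\in I}\E\chi_i$ over all $k$-subsets $I$. Since $(\E\chi_i)^2\ge i/2$, the AM--GM inequality yields
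\[
a\ge(m!/2^m)^{k/(2m)}\ge(m/2e)^{k/2}.
\]
By Jensen's inequality, $\|\phi(U)\|_p\le\|\phi(G)\|_p/a\le(18e^3p/m)^{k/2}$, and $18e^3<400$. The last claim follows by duality and H\"older's inequality.
\end{proof}

\begin{lemma}[The lower-level solution]\label{lm:chain}
There is an event $\mathcal G$, depending only on $W$ and of probability at least $1-\delta^2/8$, on which the following hold.
\begin{itemize}
\item[(i)] $\|Y^\top Y-I\|=O(h)$, $\|Y-PY\|=O(h^4)$, and $\|Ke_i-Oy_i\|=O(h^2)$ for all $i$.
\item[(ii)] Some matrix $Y^\circ$ satisfies $\|Y-Y^\circ\|\le2\eta$ and $\|(W-I)Y^\circ\|\le5h/\eta$.
\end{itemize}
Moreover, the input is regular with probability at least $0.9$.
\end{lemma}
\begin{proof}
Let $\mathcal G$ be the event $\sum_{j\ge1}e^{-2hj}\|E^\top W^jE\|\le h^4$. By conjugation invariance, each entry of $W^j$ has second moment at most $2/m+\E(\tr W^j)^2/m^2$. For $j\le m/4$ this is $O(1/m)$ by (F2), and the terms with $j>m/4$ are negligible. The sum therefore has mean $O(m_0/(h\sqrt m))$. Markov's inequality gives the probability bound, since $d\ge(\kappa T)^C$.

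For $a\ge h$ put $S_a=\sum_{j\ge1}e^{-2aj}W^jE$. On $\mathcal G$, expanding the products gives
\[
S_a^\top S_a=\frac{I+O(h^4)}{e^{4a}-1},\qquad (I-W)S_a=WE-(e^{2a}-1)S_a .
\]
The first two claims of (i) follow from $Y=2\sqrt hS_h$ and the definition of $\mathcal G$. Claim (ii) holds for $Y^\circ=2\sqrt h(S_h-S_{h/\eta^2})$, because the terms $WE$ cancel.

After undoing the rotations $O$ and $O'$, the problem in $(z_0,z,z')$ splits into $M$ copies. Let $v$ be the component of $I_0u$ in one copy, and write $\hat z=z+\sqrt hEz_0$. The optimality conditions are
\begin{gather*}
(z'-U\hat z)-V^\top(z-PVz')+\lambda z'=0,\qquad -PU^\top(z'-U\hat z)+(z-PVz')+\lambda z=0,\\
-\sqrt hE^\top U^\top(z'-U\hat z)+\lambda z_0=\lambda'v .
\end{gather*}
Substitute $z_0=2v$, $z=PYv$ and $z'=2\sqrt he^{-h}U(E+S_h)v$. Up to errors $O(h^4\|v\|)$, we have $U\hat z=e^hz'$ and $Vz'=e^hz$. As $\lambda=e^h+e^{-h}-2$, all three equations hold up to $O(h^4\|v\|)$. Strong convexity bounds the distance to the true solution by $O(h^4\|v\|/\lambda)=O(h^2\|v\|)$. This proves (i).

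On $\mathcal G$ we obtain $\|a_t-Ke_{i(j_{t-1})}\|\le2\sigma$. The lists $\cA_t$ and $\cB_t$ have a second common value with probability at most $d^6/N\le1/d$. At most $49^{\bar d}$ points of $\cZ$ lie within $24\sigma$ of $a_t$, so isolation fails with probability at most $(49/50)^{\bar d}$. A union bound over $t$ finishes the proof.
\end{proof}

\begin{lemma}[Planting]\label{lm:plant}
Let an event depend on a list of $L$ independent uniform entries from a finite set, and on other independent randomness. Suppose its probability is $\gamma\ge e^{-d^2}$. Let $\gamma(v)$ be its probability after $v$ is planted. Then the fraction of values $v$ with $\gamma(v)<(1-\delta)\gamma$ is at most $2d^2/(\delta^2L)$.
\end{lemma}
\begin{proof}
The ratio $\gamma(v)/\gamma$ is the density of a randomly chosen entry, conditioned on the event, relative to the uniform law. By superadditivity and convexity, its relative entropy is at most $\log(1/\gamma)/L\le d^2/L$. The function $x\log x-x+1$ is nonnegative, and it is at least $\delta^2/2$ for $x\le1-\delta$. The claim follows.
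\end{proof}

\begin{lemma}[Two rotated lists]\label{lm:two}
Fix two families of subsets of $\cZ$. Suppose each family has at most $e^{T\bar d/h}$ members and each member has at most $51^{\bar d}$ points. Let $O\in\mathrm O(\bar d)$ be Haar, and let $k_0=\lceil3T/h\rceil$. With probability at least $1-e^{-\bar d}$, for every $\cS_1$ in the first family and $\cS_2$ in the second, the set $\{a\in\cS_1:\mathrm{dist}(Oa,\cS_2)\le2\sigma\}$ is covered by $(5/\eta)^{k_0}$ balls of radius $2\eta$ with centers of norm at most $2$.
\end{lemma}
\begin{proof}
If the set lies within $\eta$ of a subspace of dimension less than $k_0$, use an $\eta$-net of the radius-$2$ ball of that subspace. Otherwise the set contains $k_0$ points, each at distance more than $\eta$ from the span of its predecessors, together with a match in $\cS_2$ for each.

Fix such points and matches in advance. Given $O$ on the span of the predecessors, the image of the next point is uniform on a sphere of radius more than $\eta$ and dimension at least $\bar d/2$. It falls in a given ball of radius $2\sigma$ with probability at most $(4\sigma/\eta)^{\bar d/2}$. A union bound gives total probability at most
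\[
e^{2T\bar d/h}\big(51^2\sqrt{4\sigma/\eta}\big)^{k_0\bar d}\le e^{2T\bar d/h-k_0\bar d}\le e^{-\bar d}.\qedhere
\]
\end{proof}

\begin{lemma}[Quantized acceleration]\label{lm:agd}
Let $G_1,G_2$ be convex and $1$-smooth on $\R^n$, and let their average $G$ be $\mu$-strongly convex. Suppose $G(0)-\min G+\max_i\|\nabla G_i(0)\|^2\le D$ for a known $D$. For $0<\gamma\le1/2$, the clients can compute a common point $\hat y$ with $\E G(\hat y)-\min G\le\gamma D$ at cost $O\big((n+\log\frac1{\mu\gamma})\mu^{-1/2}\log\frac1\gamma\big)$.
\end{lemma}
\begin{proof}
Put $a=\sqrt{\mu/2}$ and $s_0^2=a\gamma D/2$. To quantize $v$, take the least $s=2^js_0\ge\|v\|$ with $j\ge0$, and round each coordinate randomly and without bias to a multiple of $s/(5\sqrt n)$. The result $\mathcal Q(v)$ has variance at most $\|v\|^2/25+s_0^2$. The integer vector of multiples has $\ell_1$ norm at most $6n$, so it takes $O(n)$ bits.

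Start from $y_0=z_0=x_{-1}=0$ and $v_{i,-1}=0$. With $v_t=(v_{1,t}+v_{2,t})/2$, iterate
\begin{gather*}
x_t=\frac{y_t+az_t}{1+a},\qquad v_{i,t}=v_{i,t-1}+\mathcal Q\big(\nabla G_i(x_t)-v_{i,t-1}\big),\\
y_{t+1}=x_t-\tfrac12v_t,\qquad z_{t+1}=(1-a)z_t+ax_t-\tfrac a\mu v_t .
\end{gather*}
Let $y^*$ minimize $G$, and define
\begin{gather*}
\mathcal E_t=\E\big[G(y_t)-G(y^*)+\tfrac\mu2\|z_t-y^*\|^2\big],\qquad \mathcal V_t=\tfrac12\textstyle\sum_i\E\|v_{i,t}-\nabla G_i(x_t)\|^2,\\
\mathcal D_t=\E\big[G(y_t)-G(x_t)-\langle\nabla G(x_t),y_t-x_t\rangle\big].
\end{gather*}
Apply smoothness to $G(y_{t+1})$ and expand $\|z_{t+1}-y^*\|^2$. Using $a(z_t-x_t)=x_t-y_t$ and strong convexity at $x_t$, we get
\[
\mathcal E_{t+1}\le(1-a)(\mathcal E_t-\mathcal D_t)-\tfrac18\E\|v_t\|^2+\tfrac12\mathcal V_t .
\]
Split $\nabla G_i(x_t)-v_{i,t-1}$ at $\nabla G_i(y_t)$ and $\nabla G_i(x_{t-1})$. Convexity and smoothness of $G_i$ give
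\[
\mathcal V_t\le\tfrac3{25}\big(2\mathcal D_t+\tfrac14\E\|v_{t-1}\|^2+\mathcal V_{t-1}\big)+s_0^2 .
\]
Since $6/25\le1-a$, the potential $\Psi_t=\mathcal E_t+\frac18\E\|v_{t-1}\|^2+\frac12\mathcal V_{t-1}$ satisfies $\Psi_{t+1}\le(1-a)\Psi_t+s_0^2$. Also $\Psi_0\le2D$, so $\lceil a^{-1}\log(4/\gamma)\rceil$ steps suffice. After $t$ steps all vectors have norm at most $(C/\mu)^{t+1}\sqrt D$. Each exponent $j$ therefore takes $O(\log\frac1{\mu\gamma})$ bits.
\end{proof}

\section{Proofs of the Propositions}
\subsection{Proof of Proposition~\ref{pr:slow}}
Fix the coins, let $B$ be the cost, and put $W=VU$ and $\rho=1-2\theta$. Let $\cR$ range over the rectangles on which the protocol outputs a matrix. For such a rectangle with output $X$, put $P_\cR=I-XX^\top$. Sylvester's determinant identity gives, for $|\zeta|<1$,
\begin{equation}\label{eq:syl}
\det(I-\zeta P_\cR W)=\det(I-\zeta W)\,\det\big(X^\top(I-\zeta W)^{-1}X\big).
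\end{equation}
Moreover,
\[
(1-\zeta)X^\top(I-\zeta W)^{-1}X=I+\zeta X^\top(I-\zeta W)^{-1}(W-I)X .
\]
On $\cR$, the last term has norm at most $1/2$ when $|\zeta|\le\rho$. Define the polynomials
\[
Q_\cR(\zeta)=\E[1_\cR\det(I-\zeta P_\cR W)]=\sum_jQ_{\cR,j}\zeta^j,\qquad F_\cR(\zeta)=(1-\zeta)^kQ_\cR(\zeta).
\]
Since $\det(I-\rho W)>0$, these identities and (F3) yield
\begin{equation}\label{eq:two}
F_\cR(\rho)\ge2^{-k}\,\E[1_\cR\det(I-\rho W)],\qquad \sum_\cR|F_\cR(\zeta)|\le\frac{(3/2)^k}\theta\quad\text{for }|\zeta|=\rho .
\end{equation}

\noindent{\bf The polynomials have low effective degree.} Put $p=m/1600$. If $\cR=S\times S'$, then
\[
|Q_{\cR,j}|=\big|\tr\big(\wedge^jP_\cR\cdot\E[1_{S'}\wedge^jV]\cdot\E[1_S\wedge^jU]\big)\big| .
\]
For $1\le j\le p$, Lemma~\ref{lm:minors} bounds this by $\PP(\cR)^{1-1/p}4^{-j}$. There are at most $2^B$ rectangles and they are disjoint, so H\"older's inequality gives $\sum_\cR|Q_{\cR,j}|\le2^{B/p}4^{-j}$. For $j>p$ we use Cauchy's estimate on $|\zeta|=1-\theta$. With \eqref{eq:syl} and (F3), it gives $\sum_\cR|Q_{\cR,j}|\rho^j\le\theta^{-k-1}e^{-\theta j}$.

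Let $\gamma=e^{-15}$ and $D=\lfloor\gamma k/\theta\rfloor$. If $c_*$ is small enough, then $\max\{B/p,99k\}\le D\le p$ and $\theta^{-k-2}e^{-\theta p}\le2^{-D}$. Put $\tilde F_\cR(\zeta)=(1-\zeta)^k\sum_{j\le D}Q_{\cR,j}\zeta^j$. The two coefficient bounds imply
\begin{equation}\label{eq:trunc}
\sum_\cR\max_{|\zeta|\le\rho}|F_\cR-\tilde F_\cR|\le2^{k+1-D}\le e^{-20k}.
\end{equation}

\noindent{\bf A zero of high order forces a small value.} The polynomial $\tilde F_\cR$ has degree at most $n=D+k\le2\gamma k/\theta$. Let $A_\cR$ be its maximum modulus on $|\zeta|=\rho$. This is at most $n+1$ times its mean modulus on that circle. By \eqref{eq:two}, \eqref{eq:trunc} and $k\ge1/\theta$, we get $\sum_\cR A_\cR\le4^k$.

A polynomial of degree at most $n$ satisfies $|\tilde F_\cR(\zeta)|\le A_\cR\max\{1,|\zeta|/\rho\}^n$. On the circle $|\zeta-1|=k/n$ this is at most $e^{2k}A_\cR$. The polynomial vanishes to order $k$ at $1$, and $|\rho-1|\le4\gamma k/n$. The Schwarz lemma gives $|\tilde F_\cR(\rho)|\le(4\gamma e^2)^kA_\cR$. Summing over $\cR$,
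\[
\E[1_{\rm success}\det(I-\rho W)]\le2^k\big((16\gamma e^2)^k+e^{-20k}\big)\le e^{-7k}.
\]
Cauchy--Schwarz and (F3) now give $\PP({\rm success})^2\le e^{-7k}/\theta\le e^{-6k}$. Averaging over the coins completes the proof.\qed

\subsection{Proof of Proposition~\ref{pr:label}}
Let $B_0=\lfloor c_0\bar d/h\rfloor$ for a small absolute constant $c_0$. It suffices to show that a deterministic protocol with exactly $B=(T-1)B_0$ bits succeeds with probability less than $1/2$. We extend the protocol arbitrarily to all lists. Note that $2^Be^{-d^2}\le\delta$.

Let $\Xi=(U,V,O,O',j_1,\dots,j_T)$. In the hybrid $\mathsf H_t$, planting is carried out only in stages $1,\dots,t$. The hybrid $\mathsf H_t'$ is $\mathsf H_{t-1}$ with $j_t$ also planted in $\cA_t$ and $\cB_t$. In every hybrid, the two parties' lists are independent given $\Xi$. The conditional probability of a transcript prefix is therefore a product $\gamma_A\gamma_B$, where each factor is the probability that one party's input is consistent with the prefix. Each factor is below $e^{-d^2}$ with probability at most $\delta$.

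Let $\Pi_t$ be the first $(t-1)B_0$ bits. Let $\varepsilon_t$ be the total variation distance between the laws of $(\Xi,\Pi_t)$ under $\mathsf H_{t-1}$ and $\mathsf H_t$. Then $\varepsilon_1=0$. We prove that
\begin{equation}\label{eq:rec}
\varepsilon_t\le\varepsilon_{t-1}+15\delta\qquad(2\le t\le T).
\end{equation}
Under $\mathsf H_{T-1}$ the transcript is independent of $j_T$. So \eqref{eq:rec} bounds the success probability under $\mathsf H_T$ by $1/N+15T\delta<1/2$, as required.

\smallskip\noindent{\bf Planting the label.} Under $\mathsf H_{t-1}$, the label $j_t$ is uniform and independent of both inputs. Apply Lemma~\ref{lm:plant} with $L=d^3$ to each party. Outside an event of probability $4\delta$, planting $j_t$ multiplies $\gamma_A\gamma_B$ by at least $(1-\delta)^2$. Hence the laws of $(\Xi,\Pi_t)$ under $\mathsf H_{t-1}$ and $\mathsf H_t'$ are within $6\delta$.

\smallskip\noindent{\bf Planting the address.} Compute $\gamma_A$ in $\mathsf H_t'$. Let $\cS$ be the set of $a\in\cZ$ for which planting $(a,j_t)$ in $\cL_t$ multiplies $\gamma_A$ by less than $1-\delta$. Put $\cS=\emptyset$ if $\gamma_A<e^{-d^2}$. Lemma~\ref{lm:plant} gives
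\[
|\cS|\le2Nd^2\delta^{-2}50^{\bar d}\le51^{\bar d}.
\]
The set $\cS$ is a function of $\bU$ and $(j_1,\dots,j_t,a_1,\dots,a_{t-1},\Pi_t)$. For fixed $\bU$, it thus ranges over a family of at most $(N|\cZ|)^T2^B\le e^{T\bar d/h}$ sets. The laws of $(\Xi,\Pi_t)$ under $\mathsf H'_t$ and $\mathsf H_t$ are within $2\delta+\PP_{\mathsf H_t'}(a_t\in\cS)$.

Define one more law $\mathbb Q$ of $(\Xi,\Pi_t)$. Generate $(\Xi,\Pi_{t-1})$ under $\mathsf H_{t-2}$. Each party then resamples its lists from $\mathsf H_{t-1}$, conditioned on $\Xi$ and on consistency with $\Pi_{t-1}$, and the protocol continues for $B_0$ bits. A party whose conditioning event has probability zero sends zeros. By the rectangle property and data processing, $\mathbb Q$ is within $\varepsilon_{t-1}$ of the law under $\mathsf H_{t-1}$. Therefore
\[
\varepsilon_t\le6\delta+2\delta+\big(6\delta+\varepsilon_{t-1}+\mathbb Q(a_t\in\cS)\big).
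\]
The following lemma completes the proof of \eqref{eq:rec}.

\begin{lemma}\label{lm:online}
$\mathbb Q(a_t\in\cS)\le\delta$.
\end{lemma}
\begin{proof}
Suppose not. We build a protocol on inputs $U,V$ that contradicts Proposition~\ref{pr:slow}. It uses the fact that, under $\mathbb Q$, the prefix $\Pi_{t-1}$ is independent of $j_{t-1}$ and can be reused for many values of this label. In this proof, constants written $C$ or $C_0$ do not depend on $\eta$.

\smallskip\noindent\emph{Step 1: two prefixes.} The parties prepare two runs, independent given $U$ and $V$. For each run they publicly draw $O,O',j_1,\dots,j_{t-2}$, compute $a_1,\dots,a_{t-1}$ by the protocol for $\tilde y_i$, privately draw lists, and generate $\Pi_{t-1}$ under $\mathsf H_{t-2}$. For small $h$, both runs together cost at most $T\bar d/h^2\le M\bar d$ bits. Write $O_1,O_2$ for the two values of $O$.

For each $i\in[q]$ and each run, fix independent coins for a continuation in which $j_{t-1}$ is uniform subject to $i(j_{t-1})=i$ and $j_t$ is uniform. Both labels are public. Executing a continuation costs $B_0$ bits, after which Alice knows its set $\cS$. Call $i$ \emph{good} if $a_t\in\cS$ would hold in both runs.

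Given $(U,V,i)$, the two runs are independent and identically distributed. By Jensen's inequality, the expected fraction of good indices is at least $\delta^2$. With probability at least $\delta^2/2$, there are therefore at least $q\delta^2/2\ge M$ good indices.

Because of the rotations $O'$, the two matrices $\bU$ are independent of $(O_1,O_2)$. We may thus apply Lemma~\ref{lm:two} to their two families of sets and the rotation $O_2O_1^\top$. With probability at least $\delta^2/4$, there are $M$ good indices, the event $\mathcal G$ holds, and the conclusion of Lemma~\ref{lm:two} holds.

\smallskip\noindent\emph{Step 2: approximate solutions.} Suppose these events occur and $i$ is good. The two addresses lie within $\sigma$ of $O_1\tilde y_i$ and $O_2\tilde y_i$. So the first address belongs to the set covered in Lemma~\ref{lm:two}, and Alice can compute such a cover.

The parties publicly guess $M$ distinct indices and execute both continuations for each. For each index, Alice guesses a ball of the cover, applies $O_1^\top$ to its center, and announces the nearest point of $\cZ$. If no such cover exists, she announces any point. All guesses are right with probability at least $(q(5/\eta)^{k_0})^{-M}\ge e^{-M^2/2}$, since $M\ge T/h^2$ and $h$ is small. Each announced point is then within $3\eta$ of the corresponding $y_i$.

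Split each announced point into its $M$ blocks and multiply by $\sqrt M$. This gives a public matrix $\hat Y\in\R^{m\times M^2}$ with $\|\hat Y\|_F\le2M$. If the guesses are right, then $\|\hat Y-Y_I\|_F\le4\eta M$, where $Y_I$ consists of $M^2$ distinct columns of $Y$.

\smallskip\noindent\emph{Step 3: filtering.} Put $h'=h/\eta^2$. Apply Lemma~\ref{lm:agd} with $\gamma=\eta^2$ to
\[
G_1=\tfrac18\|Z'-UZ\|_F^2+\tfrac{h'^2}2\|Z-\hat Y\|_F^2,\qquad
G_2=\tfrac18\|Z-VZ'\|_F^2+\tfrac{h'^2}2\|Z-\hat Y\|_F^2 .
\]
Here $\mu\ge h'^2/C$ and $D=Ch'^2M^2$, so the cost is at most $CmM^2\log(1/\eta)/h'$. If the guesses were right, evaluating at $(Y_I^\circ,UY_I^\circ)$ and using Lemma~\ref{lm:chain}(ii) shows that $\min G\le C\eta^2h'^2M^2$. By Markov's inequality, with probability at least $1/2$ the public output satisfies
\[
\|Z-Y_I\|_F\le C\eta M,\qquad\|Z'-UZ\|_F+\|Z-VZ'\|_F\le C\eta h'M .
\]
Discard the top $\lfloor M^2/6\rfloor$ right singular directions of each of these three matrices. A subspace of dimension at least $k=\lceil M^2/2\rceil$ remains. If $\eta$ is small, Lemma~\ref{lm:chain}(i) shows that its unit vectors $v$ satisfy $\|Zv\|\ge1/2$. They also satisfy
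\[
\|(W-I)Zv\|\le\|(Z'-UZ)v\|+\|(Z-VZ')v\|\le C\eta h' .
\]

\smallskip\noindent\emph{Step 4: certification.} Alice announces the Gram matrix of $Z'-UZ$, and Bob that of $Z-VZ'$, each to accuracy $h^4$ in operator norm. They report failure if an entry exceeds $M^2$ in absolute value. This costs at most $mM^2$ bits, because $m$ is large. Put $\theta=C_0\eta h'=C_0h/\eta$ with $C_0$ large. The protocol outputs an orthonormal basis $X$ of a $k$-dimensional subspace of the range of $Z$ for which the announced matrices certify $\|(W-I)X\|\le\theta$. If there is none, it reports failure.

The output is never wrong. The success probability is at least $(\delta^2/8)e^{-M^2/2}>e^{-3k}$. The total cost is at most
\[
mM^2\Big[\frac{2c_0}h+\frac{C\eta^2\log(1/\eta)}h+C\log\frac1\sigma\Big],
\qquad\text{whereas}\qquad \frac{c_*mk}\theta\ge mM^2\,\frac{c_*\eta}{2C_0h}.
\]
Choose $\eta$ small, then $c_0$ small, and finally the lower threshold on $\kappa$ large. The cost is then below $c_*mk/\theta$. Also $\theta\le c_*$, $k\ge1/\theta$ and $m\ge k/\theta^3$. This contradicts Proposition~\ref{pr:slow}.
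\end{proof}

\subsection{Proof of Proposition~\ref{pr:land}}
We first bound the derivatives of a selector. For complex angles, induction on the number of slots gives
\[
\|\omega_l\|^2\le\prod_k\big(|\sin\theta_{l,k}|^2+|\cos\theta_{l,k}|^2\big)\le\exp\big(2\|\mathrm{Im}\,\theta_l\|^2\big).
\]
Cauchy's estimate on complex lines and the chain rule then show, for any number of slots, that
\begin{equation}\label{eq:sel}
\|\nabla_r^j\omega_l\|\le CR^{-j}\qquad(j=1,2,3).
\end{equation}

\noindent{\bf Flags are either low or high.} We descend from level $J$. Suppose that the selectors above level $l$ are basis vectors that single out one node of level $l+1$, or the root if $l=J$. Let $\nu$ be any child of that node. Abbreviate $p=p_\nu$, $r=r_\nu$, $\chk=\chk_{t(\nu)}$ and $c^\star=c_{j_{t(\nu)}}$.

The flag $r$ enters three groups of terms through $\omega_l$. By \eqref{eq:sel}, the hints of level $l$ contribute at most $C\Gamma_l/R$ to $\partial_r\bar F$, and the parent's hint contributes at most $C\Gamma_{l+1}/R$. The lower-level terms have the form $\sum_k\omega_{l,k}^2A_k$ with $|A_k|\le CbR\,\Gamma_{l-1}$, so they contribute at most $Cb\Gamma_{l-1}$. For large $C_1$ and $C_2$, the total is at most $\Gamma_l/8$. Hence
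\begin{equation}\label{eq:flag}
\big|2\psi'(r)-\tfrac12-\psi_R'(r)\chk(p)\big|\le\tfrac14 .
\end{equation}
This has three consequences.
\begin{itemize}
\item[(a)] If $r\ge1$, then $\chk(p)\ge5/4$. By regularity, $\|p-c^\star\|<2\sigma$, and $\chk=2\beta((\cdot-c^\star)/\sigma)$ near $p$.
\item[(b)] If $1\le r\le3R$, then also $\chk(p)\le7/4$. Hence $\|p-c^\star\|>\sigma$ and $\|\nabla\chk(p)\|\ge c$.
\item[(c)] The case $R\le r\le3R$ is impossible. The term $\Gamma_l\psi_R(r)\nabla\chk(p)$ would have norm at least $c(R-1)\Gamma_l$, while all other terms of $\nabla_p\bar F$ total at most $CC_1b\,\Gamma_l$. For large $C_2$ this contradicts the hypothesis.
\end{itemize}
So every flag of level $l$ is below $R$ or above $3R$, and $\omega_l$ is a basis vector. It selects the first slot with flag below $R$, or ``done'' if there is none. If $\omega_J$ selects ``done'', then (a), applied to the last slot, proves the proposition.

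\smallskip\noindent{\bf No node can remain unfinished.} Otherwise, continue the descent until the selected node $\nu$ is a leaf or the level below it is done. Keep the abbreviations above for this node, so that $r<R$. We claim that its hint points exactly to $c^\star$.

If $\nu$ is not a leaf, (a) applied to its last child gives $\snap(p_{l-1,b})=c^\star$. Suppose $\nu$ is the leaf with number $t$. If $t>1$, then $\nu^-$ is the left sibling of $\nu$ or of one of its ancestors, so its flag exceeds $3R$. By (a), $\qry(p_{\nu^-})=e_i$ with $i=i(j_{t-1})$. This also holds for $t=1$. Thus $\nabla_u\bar F$ equals $\Lambda^2\nabla\varrho(u-e_i)$ plus a term of norm at most $\Lambda^2/2$, which forces $\|u-e_i\|<\sigma$. Regularity gives $\|Ku-a_t\|\le6\sigma$, and so $\dec_t(Ku)=c^\star$. This proves the claim.

Every other hint that involves $p$ has weight zero. Therefore
\[
\nabla_p\bar F=\Gamma_l\big[\Lambda\nabla\varrho(p-c^\star)-\psi_R(r)\nabla\chk(p)\big].
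\]
If $r\ge1$, then by (a) and (b) both $\Lambda\nabla\varrho(p-c^\star)$ and $-\psi_R(r)\nabla\chk(p)$ are nonnegative multiples of $p-c^\star$. The first has norm $\Lambda$, which contradicts the hypothesis. If $r<1$, the second has norm at most $\Lambda/2$, so $\|p-c^\star\|<\sigma$ and $\chk(p)=2$. The left side of \eqref{eq:flag} then equals $1/2$, again a contradiction.\qed

\section{Proofs of Theorems~\ref{th:general} and~\ref{th:quad}}
\subsection{Upper Bounds}
The gradient of $\Phi$ is $L$-Lipschitz with $L=C\kappa^3$~\cite[Lemma~2.2]{gw}. For quadratic $g_i$ we may take $L=C\kappa^2$, since $y^*$ is affine and $\kappa$-Lipschitz. Run $\lceil16L\Delta/\epsilon\rceil$ steps of gradient descent from $0$ with step size $1/L$, using hypergradient estimates with error at most $\sqrt\epsilon/4$. Each step decreases $\Phi$ by at least $(\|\nabla\Phi\|^2-\epsilon/16)/(2L)$. Hence some iterate has $\|\nabla\Phi\|\le\sqrt\epsilon/2$, and the iterate with the shortest estimate has $\|\nabla\Phi\|\le\sqrt\epsilon$.

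To form an estimate at $x$, apply Lemma~\ref{lm:agd} to $g_i(x,\cdot)$ and obtain $\hat y$. Apply it again to
\[
v\mapsto\tfrac12v^\top\nabla^2_{yy}g_i(x,\hat y)v-v^\top\nabla_yf_i(x,\hat y),
\]
whose average has a minimizer $v^*$ of norm at most $\kappa$. Project the result onto the ball of radius $\kappa$ to obtain $\hat v$. Each client then sends $\nabla_xf_i(x,\hat y)-\nabla^2_{xy}g_i(x,\hat y)\hat v$ to accuracy $\sqrt\epsilon/8$, using $O(d\log(\kappa/\epsilon))$ bits. The average has error at most $C\kappa^2\|\hat y-y^*(x)\|+\|\hat v-v^*\|+\sqrt\epsilon/8$.

All estimates have norm $O(\kappa)$, so the iterates and the bounds $D$ in Lemma~\ref{lm:agd} are polynomial in $\kappa/\epsilon$. Take $\gamma=(\epsilon/\kappa)^C$. By Markov's inequality and a union bound, all estimates are accurate with probability at least $3/4$. Each costs $O(d\sqrt\kappa\log(\kappa/\epsilon))$ bits, which proves both upper bounds.

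\subsection{Lower Bound in Theorem~\ref{th:quad}}
Take $J=0$, $b=1$ and $\xi=(u,p,r)$. Let $F_1$ and $F_2$ be Alice's and Bob's parts of \eqref{eq:F}. Apart from the hints, each is a sum of functions of disjoint blocks of variables. By \eqref{eq:sel}, the sum of the hints has bounded derivatives. Hence
\[
\|\nabla^2F_i\|\le C,\qquad\|\nabla F_i\|\le C\sqrt T,\qquad F(0)-\inf F\le CT .
\]
Let $g_i=g_i^0$ and $f_i(x,y)=2c's^2F_i(\xi/s,z/s)$, where $c'$ is a small absolute constant and $s=400\sqrt\epsilon/(c'\kappa)$. Put $T=\lfloor c\Delta/s^2\rfloor$ with $c$ small. Then $T$ is of order $\kappa^2\Delta/\epsilon$, and Assumptions~\ref{as:1}--\ref{as:3} hold for all inputs. Both variables have dimension at most $2Mm+q+O(T\log d)\le d$. We pad $x$ with unused coordinates, and $y$ with coordinates that appear only in $\|y\|^2$.

By \eqref{eq:ystar}, $\Phi(x)=c's^2\bar F(\kappa x/(50s))$. So $\|\nabla\Phi(\hat x)\|^2\le\epsilon$ implies $\|\nabla\bar F\|\le1/8$ at the corresponding point. By Lemma~\ref{lm:chain} and Proposition~\ref{pr:land}, the output of a correct protocol determines $j_T$ with probability at least $3/4-0.1$. Proposition~\ref{pr:label} gives the bound.\qed

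\subsection{Lower Bound in Theorem~\ref{th:general}}
To gain almost another factor $\kappa$, we let the lower level evaluate most of $F$.

\smallskip\noindent{\bf Scales.} Take $b=\lceil e^{\sqrt{\log\kappa}}\rceil$, and let $J$ be the least integer with $\Gamma_J\ge\kappa$. Then $J\le\sqrt{\log\kappa}+1$ and $\Gamma_J\le C_1b\kappa$. Use coordinates in which each slot of level $l$ is multiplied by $S_l$, where
\[
S_l=\sqrt{\Gamma_l}\quad(l<J),\qquad S_J=\sqrt{\kappa\Gamma_J}.
\]
From now on, $F$ and $\bar F$ are expressed in these coordinates. Since $S_l\le\Gamma_l$, the condition $\|\nabla\bar F\|\le1/8$ implies the hypothesis of Proposition~\ref{pr:land}.

Write $F=F^{\rm top}+\sum_{a=1}^{n_0}\phi_a$, where $F^{\rm top}$ consists of the level-$J$ terms other than the hints. Let $K_0=b^C$ with $C$ large. The function $F^{\rm top}$ is a sum over disjoint slots, so each client's part satisfies
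\begin{equation}\label{eq:top}
\|\nabla^2F^{\rm top}_i\|\le K_0/\kappa,\qquad\|\nabla F_i^{\rm top}\|\le K_0\sqrt{\Gamma_JT'/\kappa}.
\end{equation}
Also $F(0)-\inf F\le K_0\Gamma_JT'$.

The pieces $\phi_a$ are of two kinds. Each has one owner, a scale $S\in[1,\sqrt{\Gamma_J}]$ and a size function $\mathcal N\ge S$.
\begin{itemize}
\item The first kind consists of $\Lambda^2\varrho(u)$, counted at level $0$, and the functions $\Gamma_l(2\psi(r)-r/2)$ and $\Gamma_l\Lambda\varrho(p)$ for each slot of level $l<J$. Each depends on one block $v$ of the new coordinates. Put $S=\sqrt{\Gamma_l}$ and $\mathcal N=\sqrt{S^2+\|v\|^2}$.
\item The second kind consists, for each level $l$, of the sum of its hint terms and, if $l<J$, the sum of Alice's and the sum of Bob's check terms. Put $\mathcal N\equiv S=\sqrt{\Gamma_l}$.
\end{itemize}
We have $4\le n_0\le K_0$, and every piece satisfies
\begin{equation}\label{eq:tame}
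\|\nabla^j\phi_a\|\le K_0S\mathcal N^{1-j},\qquad\|\nabla^j\mathcal N\|\le C\mathcal N^{1-j}\qquad(0\le j\le3).
\end{equation}
For the first kind, this follows from the linear growth of $\varrho$ and $\psi$. For the second kind, the weights $\alpha_\nu$ of one level are squares of coordinates of a tensor product of selectors. By \eqref{eq:sel}, the piece and its first three derivatives in the original coordinates are at most $CJ^3bR\,\Gamma_l$. The piece depends only on variables whose scale is at least $\sqrt{\Gamma_l/(C_1b)}$, which gives \eqref{eq:tame}.

\smallskip\noindent{\bf The instance.} Put
\[
s=\frac{400K_0^4\sqrt\epsilon}{\kappa^2},\qquad A=\frac{\kappa s^2}{K_0^4},\qquad T'=\Big\lfloor\frac\Delta{AK_0\Gamma_J}\Big\rfloor .
\]
For large $\kappa$ we have $T'\ge2$ and $\kappa s\sqrt{\Gamma_J}\le1$. Append one coordinate $w_a$ to $y$ for each piece, and include it in the term $\|y\|^2$ of \eqref{eq:g0}. Define
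\[
\tilde\phi_a=n_0A\,\phi_a(\xi/s,z/s),\qquad\tilde{\mathcal N}_a=s\,\mathcal N_a(\xi/s,z/s),\qquad\hat\phi_a=\beta(w_a/\tilde{\mathcal N}_a)\,\tilde\phi_a ,
\]
and let
\[
g_i=g_i^0+\frac\lambda{10}\sum_{a\text{ owned by }i}\big(\hat\phi_a^2-2w_a\hat\phi_a\big),\qquad
f_i=2A\,F_i^{\rm top}(\xi/s,z/s)+\frac1{n_0}\sum_aw_a .
\]
The dimensions fit within $d$ as before.

\smallskip\noindent{\bf The assumptions hold.} For a piece with scale $S$, put $\tau=\kappa sS/K_0^2\le K_0^{-2}$. By \eqref{eq:tame}, $\|\nabla^j\tilde\phi_a\|\le\tau\tilde{\mathcal N}_a^{1-j}$. On the support of $\hat\phi_a$ we have $|w_a|\le2\tilde{\mathcal N}_a$, and the $j$th derivative of the cutoff is $O(\tilde{\mathcal N}_a^{-j})$. The product rule gives
\[
\big\|\nabla^j(\hat\phi_a^2-2w_a\hat\phi_a)\big\|\le C\tau\tilde{\mathcal N}_a^{2-j}\qquad(j=1,2,3).
\]
Sum over at most $K_0$ pieces and use $\tilde{\mathcal N}_a\ge sS$. This yields
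\[
\|\nabla^2(g_i-g_i^0)\|\le C\lambda/K_0\le1/\kappa,\qquad\|\nabla^3g_i\|\le C\lambda\kappa/K_0\le1,\qquad\|\nabla_yg_i(0,0)\|\le1 .
\]
So $g_i$ satisfies all assumptions. By \eqref{eq:top}, $\|\nabla^2f_i\|\le2K_0^{-3}$ and $\|\nabla f_i\|\le2K_0^{-1}\sqrt{A\Gamma_JT'}+n_0^{-1/2}\le1$.

\smallskip\noindent{\bf The hyperobjective.} The average of $g_1$ and $g_2$ equals the original quadratic objective in $(\xi,z_0,z,z')$ plus $\frac\lambda{20}\sum_a(w_a-\hat\phi_a)^2$. Since $|\tilde\phi_a|\le\tilde{\mathcal N}_a$, all these squares vanish at $w_a=\tilde\phi_a$. The minimizer is therefore given by \eqref{eq:ystar} together with $w_a=\tilde\phi_a$, and
\[
\Phi(x)=A\,\bar F\big(\kappa x/(50s)\big).
\]
The choice of $T'$ gives $\Phi(0)-\inf\Phi\le\Delta$. Since $A\kappa/(50s)=8\sqrt\epsilon$, the condition $\|\nabla\Phi(\hat x)\|^2\le\epsilon$ implies $\|\nabla\bar F\|\le1/8$. As before, a correct protocol finds $j_T$ with probability more than $1/2$, so it costs at least $cTd\sqrt\kappa$ bits. Finally,
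\[
T=T'b^J\ge\frac{\Delta}{2AK_0C_1^J}\ge e^{-C\sqrt{\log\kappa}}\,\frac{\kappa^3\Delta}\epsilon ,
\]
and $T\le\kappa^3/\epsilon$, so the requirement $d\ge(\kappa T)^C$ follows from the hypothesis on $d$. This completes the proof.\qed

\end{document}
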